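# CPA-Based Transformations Without the Bookkeeping: A Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a corrected form of the main theorem of Freifeld, Hauberg, Batmanghelich and Fisher on flows of continuous piecewise-affine velocity fields. A correction is unavoidable: as Aflalo and Freifeld observed, the claim that all these flows are diffeomorphisms is false. We prove the other five claims, after making precise the two on dimension and convergence. We replace the false claim by an exact criterion: the flow maps up to time one are all differentiable at an interior point if and only if its trajectory spends zero time on the kinks of the field. The proof works in every dimension, for finite polyhedral tessellations of $\mathbb R^n$, or of a box when the field is tangent to the boundary. Its core is one identity for secants. We also recover the diffeomorphism claim for almost every parameter in two settings: unconstrained or trace-free fields on $\mathbb R^n$, and boundary-tangent fields in the interior of a triangulated box in which no cell meets two opposite walls.

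## 1. Introduction

Integrating a Continuous Piecewise-Affine (CPA) velocity field is an inexpensive way to build a flexible, invertible transformation. The basic properties of these CPA-Based (CPAB) transformations are collected in Theorem 1 of Freifeld et al. [5]; see also [6]. The route described there writes each trajectory as a composition of affine flows, whose number, order and durations depend on the initial point. We propose a proof that never follows a trajectory from cell to cell.

**The theorem.** A field $v$ on a domain $\Omega$ defines trajectories by

$$\phi_t(x)=x+\int_0^t v(\phi_s(x))\,ds, \tag{1}$$

and a transformation $T=\exp(v)=\phi_1$. Theorem 1 of [5] has six parts: (i) scaling the field rescales time; (ii) negating it inverts $T$; (iii) $T$ is a diffeomorphism; (iv) trace-free fields preserve volume; (v) the transformations form a nonlinear space of the same dimension as the fields; (vi) under refinement, these spaces converge to the space of diffeomorphisms generated by differentiable stationary fields.

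**Remark 1.** Part (iii) is false, so the theorem cannot be proved as printed. For $v(x)=|x|$ on $\mathbb R$, we get $T(x)=ex$ for $x\ge0$ and $T(x)=x/e$ for $x\le0$. This example appears in the correction by Aflalo and Freifeld [1]. We prove a replacement, (iii′), together with the other five parts. Those five need no condition on the kinks.

**Secants instead of tangents.** A CPA field may lack a derivative, but each of its secants is given exactly by an average of the cell matrices. This yields an explicit matrix $J$ with

$$T(x')-T(x)=J(x,x')\,(x'-x).$$

A bound on $J$ is the Lipschitz estimate. Continuity of $J$ at $(x,x)$ gives both the Jacobian and its continuity. The determinant of $J(x,x)$ gives volume preservation. There is no linearization error to estimate.

**Almost every parameter.** In § 4 we show that the exceptions to (iii) form a null set in the two settings named in the abstract. This includes a 3D case left open in [1]. It is not needed for the main proof.

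## 2. Related Work

**The correction of Aflalo and Freifeld.** Closest to our work is [1]. It observes that CPAB maps are always bi-Lipschitz, and that they are diffeomorphisms when trajectories spend zero time on interfaces. Its 1D proof separates variables. Its 2D proof introduces the variational equation, bounds a linearization error using dominated convergence and two applications of Grönwall's inequality, and then treats the inverse separately. The 3D extension, and continuity of the Jacobian in 2D, are stated with the details omitted.

We use the same zero-time condition, and we also use dominated convergence. The simplification is that one passage to the limit in one formula gives $C^1$ regularity, of the map and of its inverse, in every dimension. We also prove a converse.

**Composing affine flows.** The finite decomposition used in [5] requires that trajectories switch cells only finitely often. This is a theorem in its own right [2, 12], and we do not need it. We have not seen the supplemental proofs of [5], so our comparison is with the route described in its main text.

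**Dependence on initial conditions.** Our ingredients are classical. Averaging a derivative along a segment is Hadamard's device from the smooth theory (see [7, Ch. V]). The series for $J$ is the Peano–Baker series. The compactness step in (vi) is Kamke's convergence argument (see [7, Ch. II]). Parts (i) and (ii) are textbook facts. For general Lipschitz fields, sufficiency of a zero-time condition is known in nonsmooth analysis [3, 9]. Our converse rests on the equation for directional derivatives studied by Pang and Stewart [11], which we rederive.

**Genericity.** Almost-sure regularity is proved in [1] in 1D and for standard 2D grids, with free or zero boundary values. The 2D proof differentiates the distance to an edge once. We iterate that step and reach Kalman's observability condition. Our treatment of boundary constraints is in the spirit of structural controllability [10].

## 3. The Corrected Theorem

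Complete proofs of all statements are in the appended Supplemental Material.

### 3.1. CPA Velocity Fields

Let $n\ge1$. Let $\Omega$ be $\mathbb R^n$ or a compact box, whose facets we call *walls*. A *tessellation* is a finite cover of $\Omega$ by closed convex polyhedra $U_c\subset\Omega$ with nonempty, disjoint interiors. A field $v:\Omega\to\mathbb R^n$ is *CPA* if it is continuous and $v(x)=A_cx+b_c$ on each $U_c$. Let $\gamma(x)$ be the least index of a cell containing $x$, and put

$$A(x)=A_{\gamma(x)},\qquad L=\max_c\|A_c\|.$$

The *kink set* $S$ consists of the points near which $v$ is not affine. It is closed and lies in the cell boundaries, so it has measure zero. Neighborhoods and derivatives are taken relative to $\Omega$.

**Lemma 1.** *Let $\bar A(y,y')=\int_0^1A(y+r(y'-y))\,dr$. Then $\|\bar A\|\le L$ and*

$$v(y')-v(y)=\bar A(y,y')\,(y'-y). \tag{2}$$

*In particular, $v$ is $L$-Lipschitz. If $y\notin S$, then $\bar A$ is constant near $(y,y)$.*

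Call a field *admissible* if $\Omega=\mathbb R^n$, or if its normal component vanishes on every wall. All four spaces of [5] consist of admissible fields. The boundary-tangent space $\mathcal V^\partial$ and its trace-free subspace $\mathcal V^{\partial,\mathrm{tr}}$ live on a box. The unconstrained space $\mathcal V$ and the trace-free space $\mathcal V^{\mathrm{tr}}$ live, by the convention of [5], on $\mathbb R^n$.

### 3.2. CPA-Based Transformations

**Lemma 2.** *For an admissible Lipschitz field, Eqn. (1) has a unique solution in $\Omega$ for all $t\in\mathbb R$. It is continuous in $(x,t)$ and satisfies $\phi_{t+s}=\phi_t\circ\phi_s$. Each $\phi_t$ preserves $\operatorname{int}\Omega$.*

Call $x$ *regular* for a CPA field if $\{t\in[0,1]:\phi_t(x)\in S\}$ has measure zero. The next lemma is the core of the proof.

**Lemma 3.** *Let $v$ be admissible and CPA. For $x,x'\in\Omega$ and $t\in[0,1]$, put $B(s)=\bar A(\phi_s(x),\phi_s(x'))$ and*

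$$J_t(x,x')=I+\sum_{k\ge1}\ \int_{t>s_1>\dots>s_k>0}B(s_1)\cdots B(s_k)\,ds_1\cdots ds_k. \tag{3}$$

*Then $\|J_t\|\le e^L$ and*

$$\phi_t(x')-\phi_t(x)=J_t(x,x')\,(x'-x). \tag{4}$$

*If $x$ is regular, then $J_t$ is continuous at $(x,x)$.*

Parts (v) and (vi) of [5] name no topology, so we fix one for each. For dimension we use the norm

$$\|f\|=\sup_{x\in\Omega}\frac{|f(x)|}{1+|x|}.$$

For limits we use uniform convergence on compact sets. On a box, both give the topology of uniform convergence.

Let $G$ be the set of orientation-preserving diffeomorphisms of $\Omega$. Let $H\subset G$ consist of those that equal $\phi_1$ for some differentiable field. As part of this definition, we understand that Eqn. (1) determines $\phi$: it has exactly one solution $[0,1]\to\Omega$ from each $x$. The field need not be $C^1$ or Lipschitz.

**Theorem 1.** *Let $\mathcal W$ be a $d$-dimensional linear space of admissible CPA fields on a fixed tessellation, linearly parametrized by $\theta\in\mathbb R^d$. Put $T^\theta=\exp(v^\theta)$ and $M=\exp(\mathcal W)$.*

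**(i)** *If $\alpha\ne0$, then $v^\theta=v^{\alpha\theta}/\alpha$ and $\phi^\theta_t=\phi^{\alpha\theta}_{t/\alpha}$.*

**(ii)** *$T^\theta$ is invertible, and $(T^\theta)^{-1}=T^{-\theta}\in M$.*

**(iii′)** *The following hold for every $\theta$.*

- *(a) $T^\theta$ is a bi-Lipschitz homeomorphism isotopic to the identity, and almost every point is regular.*
- *(b) At a regular point $x$, every $\phi_t$ with $t\in[0,1]$ is differentiable, and*
$$\det DT^\theta(x)=\exp\int_0^1\operatorname{tr}A(\phi_t(x))\,dt. \tag{5}$$
*If all points of a relatively open set $O\subset\Omega$ are regular, then $T^\theta:O\to T^\theta(O)$ is an orientation-preserving $C^1$ diffeomorphism. For $O=\Omega$, this gives $T^\theta\in G$.*
- *(c) Conversely, if every $\phi_t$ with $t\in[0,1]$ is differentiable at $x\in\operatorname{int}\Omega$, then $x$ is regular.*

**(iv)** *If $\operatorname{tr}A_c=0$ for all $c$, then $T^\theta$ preserves Lebesgue measure.*

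**(v)** *$M$ is not a linear space. Its topological and Hausdorff dimensions both equal $d$, and $\theta\mapsto T^\theta$ is bi-Lipschitz near $0$.*

**(vi)** *Let $\mathcal P_1\prec\mathcal P_2\prec\cdots$ be successively refined face-to-face tessellations whose bounded cells are simplices. Suppose that, for each compact set, the largest diameter of a cell meeting it tends to $0$. Let $M_m$ consist of the time-one maps of all admissible CPA fields on $\mathcal P_m$. Then $M_m\to H$, in the sense that*

$$M_1\subset M_2\subset\cdots\qquad\text{and}\qquad\overline{\textstyle\bigcup_mM_m}=\overline H.$$

*In particular, each $T\in H$ is a limit of maps $T_m\in M_m$.*

**Remark 2.** "Dimension" in (v) cannot mean that $M$ is a manifold. Take a single cell on $\mathbb R^2$, so that $d=6$ and $M$ lies in the 6-dimensional space of affine maps. It contains $-I$. It omits $\operatorname{diag}(-1,-1-\varepsilon)$ for $\varepsilon>0$, since a real square root of that matrix would commute with it and hence be diagonal. So $M$ is not open, and by invariance of domain it is not a 6-manifold.

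## 4. Applications and Results

**Generic parameters.** The criterion in (iii′) restores the original claim outside a null set of parameters.

**Theorem 2.** *Let $n\ge1$, and assume one of the following.*

- *(a) $\Omega=\mathbb R^n$, and $\mathcal W$ contains all trace-free affine fields, as $\mathcal V$ and $\mathcal V^{\mathrm{tr}}$ do.*
- *(b) $\Omega$ is a box with a face-to-face triangulation in which no cell meets two opposite walls, and $\mathcal W=\mathcal V^\partial$.*

*Then, for almost every $\theta$, all interior points are regular and $T^\theta$ is a $C^1$ diffeomorphism of $\operatorname{int}\Omega$.*

**The 3D case.** Aflalo and Freifeld [1, § 4] expect almost-sure regularity for the standard five-tetrahedron grids, including under zero normal velocity. Theorem 2(b) proves the zero-normal-velocity case for grids with at least two cubes along each axis. We make no genericity claim for $\mathcal V^{\partial,\mathrm{tr}}$.

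**Remark 3.** In (b), the interior cannot be replaced by the closed box. Take a grid with at least two squares per side, each cut by both diagonals, and a corner at the origin. Near the origin, $v\in\mathcal V^\partial$ and $T$ are positively homogeneous, with $v(r,0)=(ar,0)$ and $v(0,r)=(0,br)$. For almost every $v$, we have $a\neq b$ and $S$ is locally the diagonal. If $T$ were differentiable at $0$, it would locally equal $\Lambda=\operatorname{diag}(e^a,e^b)$. Since $T$ commutes with the flow, $v(\Lambda x)=\Lambda v(x)$ would hold near $0$. Then $\Lambda$ would preserve the diagonal, forcing $a=b$.

## 5. Conclusion

Five parts of the CPAB theorem hold in the precise form given above. The remaining part holds under a zero-time condition, which at interior points is also necessary for differentiability of the whole flow up to time one. The Lipschitz bound, the Jacobian, its continuity and volume preservation all follow from the secant identity (4).

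## Supplemental Material

Besides basic analysis and algebra, we use four standard facts. No result of [1], [5] or [6] is used.

- **Picard–Lindelöf** [7]. A Lipschitz field on $\mathbb R^n$ has a unique global flow, continuous in $(x,t)$. Flows of smooth fields are smooth.
- **Grönwall** [7]. If $z(0)=0$ and $|\dot z|\le a+L|z|$ on $[0,1]$, then $|z|\le ae^L$ there.
- **Change of variables** [4, § 3.3]. If $f$ is injective and Lipschitz, then $\operatorname{vol}f(E)=\int_E|\det Df|$ for measurable $E$.
- **Szpilrajn's inequality** [8, Ch. VII]. The topological dimension of a separable metric space is at most its Hausdorff dimension.

### A. Proofs of the Lemmas

**Proof of Lemma 1.** Each cell meets the segment $[y,y']$ in an interval, so the segment splits into finitely many pieces on which $\gamma$ is constant. On each piece, $v$ is affine with linear part $A$. By continuity, the increments of $v$ add up to (2). If $v$ is affine on an open ball about $y$, all cells meeting that ball have the same linear part. Then $\bar A$ is constant on pairs of points in the ball. ∎

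**Proof of Lemma 2.** On $\mathbb R^n$ this is Picard–Lindelöf. On a box $\prod_i[p_i,q_i]$, extend $v$ to the Lipschitz field $v\circ\pi$, where $\pi$ is the nearest-point projection onto the box. Its $i$th component vanishes wherever $x_i\notin(p_i,q_i)$. So no trajectory leaves $\Omega$ in either time direction. Each $\phi_t$ is thus a homeomorphism of $\mathbb R^n$ that maps $\Omega$ onto itself, and it preserves the interior. ∎

**Proof of Lemma 3.** By (1) and (2), the difference $z(t)=\phi_t(x')-\phi_t(x)$ satisfies

$$z(t)=z(0)+\int_0^tB(s)z(s)\,ds.$$

Substitute this equation into itself repeatedly. The $k$-fold integral in (3) has norm at most $L^k/k!$, and the $k$-fold integral still containing $z$ is at most $\max|z|\,L^k/k!\to0$. This gives (4) and $\|J_t\|\le e^L$.

Let $x$ be regular, and let a pair of initial points tend to $(x,x)$. By Lemma 1, $B(s)\to A(\phi_s(x))$ whenever $\phi_s(x)\notin S$, hence for almost every $s$. Since $\|B\|\le L$, dominated convergence in (3) shows that $J_t$ is continuous at $(x,x)$. ∎

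### B. Proof of Theorem 1

**Parts (i) and (ii).** Linearity gives $v^{\alpha\theta}=\alpha v^\theta$. The curve $t\mapsto\phi^\theta_{\alpha t}(x)$ solves (1) for this field, so $\phi_t^{\alpha\theta}=\phi^\theta_{\alpha t}$. This is (i). Taking $\alpha=-1$ gives $T^{-\theta}=\phi^\theta_{-1}$, which is the inverse of $\phi_1^\theta$.

**Part (iii′a).** Lemma 3, applied to $v$ and $-v$, shows that $\phi_t$ and $\phi_{-t}$ are $e^L$-Lipschitz for $t\in[0,1]$. The maps $\phi_t$ form the isotopy. The closed set $\{(x,t):\phi_t(x)\in S\}$ has $t$-slices $\phi_{-t}(S)$. These are Lipschitz images of a null set, so they are null. By Fubini's theorem, almost every $x$ is regular.

**Part (iii′b).** At a regular point, (4) and the continuity of $J_t$ give $D\phi_t(x)=J_t(x,x)$. The same continuity shows that this derivative is continuous on the set of regular points. The point $T(x)$ is regular for $-v$, since its trajectory is the same curve run backwards. So the same conclusions hold for $T^{-1}$.

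By (3), $J_t=J_t(x,x)$ is Lipschitz in $t$, with $\dot J_t=A(\phi_t(x))J_t$ almost everywhere. Hence $\frac{d}{dt}\det J_t=\operatorname{tr}A(\phi_t(x))\det J_t$ almost everywhere. This gives (5), and the determinant is positive.

**Part (iii′c).** Put $y_s=\phi_s(x)$ and $D_s=D\phi_s(x)$. Each $D_s$ is invertible, because $\phi_s$ is bi-Lipschitz. Since the cells are polyhedra,

$$v(y_s+h)-v(y_s)=g_s(h)\quad\text{for small }h,$$

where $g_s:\mathbb R^n\to\mathbb R^n$ is continuous and positively homogeneous. Subtract (1) at $x$ from (1) at $x+\varepsilon h$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. The integrands are bounded by $Le^L|h|$, so

$$D_th=h+\int_0^tg_s(D_sh)\,ds.$$

For almost every $s$, therefore, $\dot D_sh=g_s(D_sh)$ for all rational $h$, and by continuity for all $h$. For such $s$, the map $g_s=\dot D_sD_s^{-1}$ is linear, which means that $y_s\notin S$.

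**Part (iv).** By (iii′a) and (5), $\det DT=1$ almost everywhere. Apply the change-of-variables formula.

**Part (v).** The zero map is not invertible, so it is not in $M$. Hence $M$ is not a linear space.

Fix $R>0$ and $v,w\in\mathcal W$ of norm at most $R$, and put $u=v-w$. Below, $C$ denotes constants depending only on $\mathcal W$ and $R$. Since $\mathcal W$ is finite-dimensional, $\operatorname{Lip}(f)\le C\|f\|$ for $f\in\mathcal W$.

Let $y(t)$ and $z(t)$ be the trajectories of $v$ and $w$ from $x$. They satisfy

$$|\dot y|\le|v(x)|+\operatorname{Lip}(v)|y-x|,\qquad|\dot y-\dot z|\le|u(y)|+\operatorname{Lip}(w)|y-z|.$$

On $[0,1]$, Grönwall's inequality gives first $|y-x|\le C(1+|x|)\|v\|$, and then $|y-z|\le C(1+|x|)\|u\|$. Insert these bounds into

$$y(1)-z(1)-u(x)=\int_0^1\big(u(y)-u(x)+w(y)-w(z)\big)\,dt.$$

We obtain

$$\|\exp(v)-\exp(w)-(v-w)\|\le C\,(\|v\|+\|w\|)\,\|v-w\|.$$

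So $\exp$ is Lipschitz on bounded sets, and $M$ has Hausdorff dimension at most $d$. It is also bi-Lipschitz near $0$, so $M$ contains a topological $d$-ball. By Szpilrajn's inequality, both dimensions equal $d$.

**Part (vi).** The inclusions hold because a CPA field remains CPA after refinement. The equality of closures takes three steps.

*Convergence of fields implies convergence of maps.* Let admissible Lipschitz fields $v_m$ converge to $v$ uniformly on compact sets. Suppose that (1) for $v$ has exactly one solution $[0,1]\to\Omega$ from each point. Let $x_m\to x$. We claim that the trajectories $y_m$ of $v_m$ from $x_m$ converge uniformly to the trajectory $y$ of $v$ from $x$.

If not, then for some $\varepsilon>0$ and along a subsequence there is a first time $t_m\le1$ with $|y_m(t_m)-y(t_m)|=\varepsilon$. The curves $y_m$, stopped at $t_m$, lie in one compact set and have bounded speed. By Arzelà–Ascoli, we may assume that they converge uniformly to a curve $z$ and that $t_m\to t_*$. Then $z$ solves (1) on $[0,t_*]$, and $|z(t_*)-y(t_*)|=\varepsilon$. Continuing it along the trajectory from $z(t_*)$ gives a second solution from $x$, a contradiction.

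The claim applies to every subsequence and every convergent sequence of initial points. Hence $\exp(v_m)\to\exp(v)$ uniformly on compact sets.

*Every $T\in H$ is a limit of maps in $M_m$.* Let $v$ generate $T$. We first check that $v$ is admissible. Since $T$ is onto, each point of a wall has an incoming and an outgoing trajectory. Together they form a $C^1$ curve in $\Omega$, whose normal coordinate has an extremum at that point. So the normal component of $v$ vanishes there.

Define $v_m$ to be zero on any unbounded cells, equal to $v$ at all vertices outside those cells, and affine on each simplex. It is continuous because cells meet face to face. It is admissible because a point of a wall is interpolated from vertices on that wall. By the diameter assumption and the uniform continuity of $v$ on compact sets, $v_m\to v$ uniformly on compact sets. The first step gives $\exp(v_m)\to T$.

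*Every map in $M_m$ is a limit of maps in $H$.* An admissible CPA field is a uniform limit of smooth admissible Lipschitz fields. On $\mathbb R^n$, mollify it. On a box, take its tensor-product Bernstein polynomials, whose values on a wall depend only on the field on that wall. The time-one maps of these smooth fields lie in $H$, and the first step applies again. ∎

### C. Proof of Theorem 2

Write $\tilde y=\begin{bmatrix}y\\1\end{bmatrix}$ and $\tilde A_c=\begin{bmatrix}A_c&b_c\\0&0\end{bmatrix}$.

Suppose that an interior point is not regular. Its trajectory $y(t)$ then lies on one facet of one cell $U_c$ for a set $E$ of times of positive measure. Let $\ell\tilde y=0$ be an equation of the hyperplane of that facet, and put $f_k(t)=\ell\tilde A_c^k\tilde y(t)$. On $E$ we have $f_0=0$ and $\dot f_k=f_{k+1}$.

A differentiable function has zero derivative at every non-isolated zero, and its isolated zeros are countable. By induction, each $f_k$ vanishes on $E$ outside a countable set. Hence some $y\in\operatorname{int}\Omega$ satisfies

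$$\ell\tilde A_c^k\,\tilde y=0\qquad\text{for all }k\ge0. \tag{6}$$

There are finitely many pairs $(c,\ell)$. By (iii′b), it suffices to fix one and show that the fields admitting such a $y$ form a null set. This set is $\sigma$-compact, hence measurable.

**Case (a).** Eqn. (6) forces the determinant with rows $\ell,\ell\tilde A_c,\dots,\ell\tilde A_c^n$ to vanish. This determinant is a polynomial in $\theta$. Choose affine coordinates in which $\ell\tilde y=y_1$. For the trace-free field $(y_2,\dots,y_n,1)$, the rows represent the independent functions $y_1,\dots,y_n,1$. So the polynomial is nonzero, and its zero set is null.

**Case (b).** Put the origin at a corner of the box, chosen so that every wall meeting $U_c$ passes through it. For interior $y$, all coordinates of $\tilde y$ are then nonzero.

Each field $(s_1y_1,\dots,s_ny_n)$ on $U_c$ extends to an element of $\mathcal V^\partial$: assign zero to all other vertices and interpolate. Moreover, (6) is unaffected by adding a multiple of $I$ to $\tilde A_c$. By Fubini's theorem, it therefore suffices to prove the following.

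*Claim. Fix a real $(n+1)\times(n+1)$ matrix $Q$ and a row $\ell\ne0$. For almost every $s\in\mathbb R^{n+1}$, no vector $\xi$ with all coordinates nonzero satisfies $\ell(Q+\operatorname{diag}s)^k\xi=0$ for all $k\ge0$.*

The discriminant of the characteristic polynomial of $Q+\operatorname{diag}s$ is a polynomial in $s$. By Gershgorin's theorem, it is nonzero when the $s_j$ are far apart. After discarding a null set, we may thus assume that the eigenvalues are distinct.

Suppose that $\xi$ exists, and write it as a sum of complex eigenvectors with distinct eigenvalues. The Vandermonde matrix is invertible, so $\ell$ annihilates each summand. Fix $i$ with $\ell_i\ne0$. Since $\xi_i\neq0$, some summand $z$ has $z_i\neq0$. Rescale it so that $z_i=1$. If $\mu$ is its eigenvalue and $Z=\{j:z_j\ne0\}$, then

$$s_j=\mu-\frac{(Qz)_j}{z_j}\qquad(j\in Z).$$

The conditions $\ell z=0$ and $z_i=1$ define an affine subspace of $\mathbb C^Z$ of dimension $|Z|-2$. The right-hand sides are therefore $|Z|$ rational functions of $|Z|-1$ variables, counting $\mu$. Such functions are algebraically dependent. So $(s_j)_{j\in Z}$ is a zero of a nonzero polynomial that depends only on $Q$, $\ell$, $i$ and $Z$. There are finitely many sets $Z$, and the real zeros of each such polynomial form a null set. This proves the claim and the theorem. ∎
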